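# CHEAPEST REFUTATIONS AND THE COST OF DISCOVERING PREFERENCE CYCLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A preference cycle shows that no ranking of the compared systems is faithful, but a noisy search can spend most of its comparisons on candidates that fail. The existing analysis of priority-ordered search charges each failed candidate up to its first negative direction, at the confidence required of a report. We give an anytime-valid policy that pays instead for the cheapest set of directions refuting the earlier candidates, without knowing that set. This charge is independent of the error level, the bound holds in expectation, and adaptation to unknown gaps costs an entropy factor. For cycles of bounded length, lower bounds show that the covering cost is necessary around every cycle-free environment, and that the entropy factor is necessary for every distribution of dyadic gaps on disjoint candidates. We also determine the cost of continued discovery. As the error level vanishes, one policy is optimal for the first report and within a factor $\mathrm e$ of optimal for every later report. No policy guarantees a smaller factor for all reports, even for triangles.

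## 1 INTRODUCTION

Leaderboards built from pairwise judgments presuppose that the compared systems can be ordered. Game-playing agents and language-model judges sometimes violate this premise (Balduzzi et al., 2018; Xu et al., 2025). A cycle in which each system beats the next is a short witness of the violation. Confirming a given cycle involves only a few pairs. We ask how much it should cost to locate one.

Anonymous (2026) formulates this search with probability at most $\alpha$ of any false report. Theorem 5.1 of that paper fixes an order of candidate cycles and an order of directions within each. Let $E_*$ contain the pairs of the first positive cycle and, for each earlier candidate, the pairs up to its first negative direction. With the sharpest confidence boundary analyzed there, the first report takes

$$O\Big(\sum_{f\in E_*} d_f^{-2}\{\log(1/\delta_f)+\log\log(\mathrm e/d_f)\}\Big) \tag{1}$$

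labels, on an event of probability at least $1-\alpha$. Here $d_f$ is the smallest relevant distance from pair $f$ to the reporting threshold, assumed nonzero, and the errors $\delta_f$ sum to at most $\alpha$. A failed candidate is therefore charged in three avoidable ways. It pays for directions that do not refute it. Its first negative direction may be much harder than another. Finally, it is refuted at full confidence.

Our policy removes all three charges. It samples the directions of the current candidate at equal rates, lets inexpensive upper bounds discard candidates, and confirms the candidate occupying a randomly chosen round. For triangles, the expected cost has order

$$H(1+\mathrm{Ent})+\lambda^{-2}\{\log(1/\alpha)+\log\log(\mathrm e/\lambda)\}.$$

Here $\lambda$ is a margin attained by a positive cycle, $H$ sums inverse squared gaps over *any* set of directions refuting the earlier candidates, and $\mathrm{Ent}$ is the entropy of that sum across gap scales.

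Later reports raise a separate difficulty. Cycles share pairs, so the cheapest way to report ten cycles need not extend the cheapest way to report five. We show that serving all report counts at once costs a factor of exactly $\mathrm e$ in the worst case.

After reviewing earlier work in Section 2, we set up the task in Section 3 and the policy in Section 4. Section 5 gives the first-discovery bounds, and Section 6 treats continued discovery.

## 2 RELATED WORK

**Cycles and overlapping threshold problems.** Haddenhorst et al. (2021) test transitivity from sequential comparisons. The task and priority model used here come from Anonymous (2026). Du et al. (2021) and Wang & Scarlett (2022) identify the set of arms with the largest minimum mean. They must certify that competing sets are worse, so those sets also incur the confidence logarithm.

**Finding acceptable answers.** Degenne & Koolen (2019) determine the leading cost of finding any correct answer as $\alpha\to0$. Search costs disappear in that limit. For finding one of $R$ arms above a threshold, Li & Cheung (2025) obtain expected cost $O\{\Delta^{-2}\log(1/\alpha)+H\log(R/\Delta^2)\}$, where $\Delta$ is the best margin and $H$ is a sum of inverse squared gaps. Li & Cheung (2026) additionally exploit multiple good arms, up to polylogarithmic factors. When several answers have separate evidence, their verification costs add (Kano et al., 2019; Xue et al., 2026), and the conflict in Section 6 does not arise.

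**Gap entropy.** Chen et al. (2017) developed gap-entropy bounds for best-arm identification. Aronow et al. (2026) proved the gap-entropy conjecture; see also Yao et al. (2026). We borrow two ideas from Chen et al. and Aronow et al.: assigning error in proportion to work divided by a doubling budget, and proving entropy lower bounds through windows of sample counts.

**Covering, verification and bidding.** Equal increments on an uncovered set are the primal–dual rule of Bar-Yehuda & Even (1981). Competition with the cheapest certificate is studied for noiseless priced queries by Charikar et al. (2002), and with unknown prices by Nadimpalli et al. (2025). Separating exploration from verification follows Karnin (2016), and recommending a random past play appears in Bubeck et al. (2011). The constant $\mathrm e$ comes from online bidding. Chrobak et al. (2008) proved that the folklore randomized geometric strategy is optimal there and applied it to incremental medians.

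What is new here is a finite-confidence covering bound for arbitrary priorities and overlapping noisy candidates, the accompanying lower bounds, and the exact worst-case ratio for continued cycle discovery.

## 3 THE DISCOVERY TASK AND ITS PRIORITIES

There are $R$ unordered pairs of systems. Each pair $f$ has an independent stream of i.i.d. Bernoulli$(p_f)$ labels, with $0<p_f<1$, and a query reveals its next label. The two *directions* of the pair have means $p_f$ and $1-p_f$. Write $\mu_a$ for the mean of direction $a$. For a fixed threshold $\theta\in[1/2,1)$, put $x_a=\mu_a-\theta$.

The *candidates* form a finite family $\mathcal C$ of directed simple cycles, each with at most $\ell$ directions. Candidate $C$ has *strength* $x(C)=\min_{a\in C}x_a$ and is *positive* if $x(C)>0$. A policy queries and reports adaptively, possibly at random. For $0<\alpha<1/2$, it is *valid* if

$$\sup_p\ \mathbb P_p\{\text{a nonpositive candidate is ever reported}\}\le\alpha. \tag{2}$$

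Let $T_k$ be the number of labels drawn when $k$ distinct positive candidates have been reported, with $T_k=\infty$ if this never happens.

We let priorities specify how strong a cycle to look for. A *target* is a pair $g=(C,\lambda)$ with $C\in\mathcal C$ and margin

$$\lambda\in\Lambda=\{(1-\theta)2^{-j}:j\ge1\}.$$

It is *met* if $x(C)\ge\lambda$ and *deficient* if $x(C)<\lambda/2$. Every positive $C$ has a met target with $\lambda>x(C)/2$. A *priority order* is any total order on a nonempty set of targets. Given a list $C_1,C_2,\ldots$, two examples are:

- the *candidate-first* order, which sorts all targets by list position and then by decreasing margin;
- the *margin-first* order, which sorts them by decreasing margin and then by list position.

The order may be computed from an independent initial sample. Our upper bounds then hold conditionally on that sample and count subsequent labels. Our lower bounds count all labels. Logarithms are natural, $\mathrm{kl}$ is Bernoulli relative entropy, and $K$ denotes an absolute constant that may change between statements.

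## 4 INFERENCE FROM SEPARATE SEARCH AND CONFIRMATION

Wrongly discarding a cycle delays a report but cannot make one false. The search can therefore use much weaker evidence than confirmation. The policy runs independent epochs $r=1,2,\ldots$, with

$$B=2^r,\qquad A=64\ell^2B,\qquad \rho_r=\sqrt{\frac{\log(8\ell r^2/\alpha)}{2B}}.$$

In each epoch, every direction starts with an empty record and an upper bound $U_a=1$. All candidates containing that direction share its record. A target $(C,\lambda)$ is *eligible* if $\lambda\ge4\rho_r$. It is *open* if it is eligible and $U_a\ge\theta+\lambda$ for every $a\in C$. Only finitely many targets are eligible in an epoch.

Each record is divided into consecutive blocks $b=1,2,\ldots$. A block starts just before its first label is drawn. If it is the $m$th block with index $b$ to start in this epoch, counting over all records, it receives error and length

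$$\delta=\min\{1/16,\ m4^b/A\},\qquad \lceil 2\cdot4^b\log(1/\delta)\rceil. \tag{3}$$

When the block is complete, with average $\bar Y$, set $U_a\leftarrow\min\{U_a,\bar Y+2^{-b-1}\}$. An incomplete block is retained when the search moves to another target.

**Algorithm 1** Priority search with random nomination

For $r=1,2,\ldots$:

1. Reset all records, upper bounds and block counters.
2. Run $B$ rounds. In each, select the first open target $(C,\lambda)$ and add one fresh label to the record of every $a\in C$, in a fixed order. If no target is open, go to the next epoch.
3. Choose one of the $B$ rounds uniformly and nominate the candidate selected in it.
4. Draw $B$ fresh labels on each direction of the nominee. Report it if all these averages are at least $\theta+\rho_r$.

**Proposition 4.1** (Validity). *Algorithm 1 satisfies (2) for every priority order.*

*Proof.* Condition on the history through nomination. A nonpositive nominee has a direction with mean at most $\theta$. By Hoeffding's inequality it passes with probability at most $\exp(-2B\rho_r^2)=\alpha/(8\ell r^2)$. Summing over $r$ gives (2). □

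No correction for the number of candidates or pairs is needed, because an epoch tests at most one nominee.

## 5 REFUTING CANDIDATES AND BOUNDING DISCOVERY COST

### 5.1 WHAT THE CHEAPEST REFUTATION COSTS

A *cover* of a set $D$ of targets consists of a set $S$ of directions and numbers $d_a\in(0,1]$, $a\in S$, such that

$$\text{every }(C,\lambda)\in D\text{ has some }a\in C\cap S\text{ with }\lambda-x_a\ge d_a.$$

Thus, estimating each $\mu_a$ to accuracy of order $d_a$ refutes all of $D$. Direction $a$ has *scale* $j\ge1$ if $2^{-j}<d_a\le2^{1-j}$. Let $H_j$ sum $d_a^{-2}$ over directions of scale $j$, and define

$$H(d)=\sum_{a\in S}d_a^{-2},\qquad \mathrm{Ent}(d)=\sum_{j:H_j>0}\frac{H_j}{H(d)}\log\frac{H(d)}{H_j}.$$

Both are zero for an empty cover. The entropy is at most the logarithm of the number of occupied scales.

**Theorem 5.1** (Cheapest refutation before first discovery). *Fix an environment and a priority order. Let $g=(C,\lambda)$ be any met target in the order, and let $d$ be any cover of the deficient targets preceding $g$. Algorithm 1 satisfies*

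$$\mathbb E T_1\le K\ell\Big[H(d)\{\log(2\ell)+\mathrm{Ent}(d)\}+\lambda^{-2}\{\log(\ell/\alpha)+\log\log(\mathrm e/\lambda)\}\Big]. \tag{4}$$

The policy knows neither $g$ nor $d$, so the bound can be minimized over both. The proof is in Appendix A. Every round on an earlier deficient target advances a direction of the cover, and (3) limits how often this can happen. Once $B$ is large enough, most rounds are spent on targets that are not deficient. Those targets need no charge, because any of them is likely to pass confirmation.

### 5.2 TWO PRIORITY ORDERS

Write $\varphi(d)=d^{-2}\{1+\log\log(\mathrm e/d)\}$.

**Corollary 5.2** (Candidate-first search). *Let $C_{i_*}$ be the first positive candidate and let $\Delta=x(C_{i_*})$. Let $S$ be any set of directions with $x_a<0$ that intersects each earlier candidate. Under the candidate-first order,*

$$\mathbb E T_1\le K\ell\log(2\ell)\Big\{\sum_{a\in S}\varphi(|x_a|)+\varphi(\Delta)+\Delta^{-2}\log(1/\alpha)\Big\}. \tag{5}$$

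Take $S$ to consist of the first negative direction of each earlier candidate. Then (5) is at most a constant multiple of the sum in (1) whenever $\ell$ is bounded, as it is for triangles. Even with this choice, all confidence logarithms on failed candidates disappear. For long cycles, alternating labels between the two policies, each at level $\alpha/2$, retains both guarantees up to a constant factor.

A better choice of $S$ can give an unbounded saving. Suppose $m$ triangles share a direction with $x_a=-1/4$, but each lists first a private direction with $x_a=-d$. Let the next triangle have strength $(1-\theta)/2$. The sum in (1) is at least $md^{-2}\log(1/\alpha)$, whereas (5) is $O(\log(1/\alpha))$ for fixed $\theta$.

The margin-first order also avoids being delayed by weak or borderline candidates early in the list.

**Corollary 5.3** (Margin-first search). *Suppose $\Delta=\max_Cx(C)>0$, and let $S$ contain one weakest direction of each candidate. Under the margin-first order, (4) holds with some $\lambda\in(\Delta/2,\Delta]$ and $d_a=\Delta/4+\max(-x_a,0)$ for $a\in S$. Moreover,*

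$$\mathbb E T_1\le K\ell\log(2\ell)\,\Delta^{-2}\{R+\log(1/\alpha)+\log\log(\mathrm e/\Delta)\}.$$

Any number of directions may lie exactly at the threshold. The proofs apply to arbitrary nonempty sets of directions on distinct pairs, including single arms. For Bernoulli arms with a good arm present, Corollary 5.3 replaces the factor $\log(R/\Delta^2)$ of Li & Cheung (2025) by $O(1+\log\log(\mathrm e/\Delta))$. It does not capture the gain from many good arms in Li & Cheung (2026).

### 5.3 NECESSARY COSTS

A policy can guess the right cycle in one particular environment. Search lower bounds must therefore average over possible locations. For a target $g=(C,\lambda_g)$, let $p^g$ be obtained from $p$ by raising every direction of $C$ with mean below $\theta+\lambda_g$ to that value. Put $\kappa=4/(1-\theta)$.

**Theorem 5.4** (Necessity of the covering cost). *Let $p$ have no positive candidate, and let $D$ be a finite nonempty initial segment of any priority order. Let $H^*$ be the infimum of $H(d)$ over covers of $D$ in $p$. There is a distribution $\nu$ on $D$ with the following properties.*

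*(i) Every valid policy satisfies*

$$\sum_g\nu(g)\,\mathbb E_{p^g}T_1\ge\max\Big\{\frac{H^*}{256\kappa\ell^2},\ \frac{\log(1/\alpha)}{\kappa}\sum_g\nu(g)\lambda_g^{-2}\Big\}.$$

*(ii) Whenever $\nu(g)>0$, the target $g$ is met in $p^g$, and its predecessors have a cover in $p^g$ with $H(d)\le\ell H^*+\ell\lambda_g^{-2}$.*

Part (ii) ensures that the hard environments still have cheap covers. For fixed $\ell$ and $\theta$, Theorem 5.1 therefore matches (i) apart from its entropy and iterated-logarithm terms. An iterated logarithm is the classical cost of an unknown margin (Farrell, 1964). The next result accounts for the entropy and for linear growth in cycle length.

**Theorem 5.5** (Necessity of entropy and length). *Let $\mathcal C$ consist of $N$ cycles of length $\ell$ with no common pairs. Fix $\lambda\in\Lambda$ and any distribution $\pi$ on $\{j\ge2:2^{-j}\ge\lambda\}$. Give all directions of these cycles mean $\theta+\lambda$, and leave one uniformly chosen cycle intact. Independently in each other cycle, lower one uniformly chosen direction by $2^{-j}$, where $j\sim\pi$. Put*

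$$h_j=N\pi_j4^j,\qquad h=\sum_jh_j,\qquad \mathcal S=\sum_{j:h_j>0}(h_j/h)\log(h/h_j).$$

*Averaged over this environment, every valid policy satisfies*

$$\mathbb ET_1\ge c_\theta\{h(\ell+\mathcal S)+\lambda^{-2}\log(1/\alpha)\},$$

*where $c_\theta>0$ depends only on $\theta$. Algorithm 1, given the targets $(C,\lambda)$ in any fixed order, satisfies (4) on average with $h,\mathcal S$ in place of $H(d),\mathrm{Ent}(d)$.*

For triangles these bounds agree for every $\pi$, up to constants and the additive term $\lambda^{-2}\log\log(\mathrm e/\lambda)$. The lower bound allows the policy to know $\pi$, which Algorithm 1 does not use. Appendix B proves both theorems.

## 6 CONTINUED DISCOVERY

We now let $L=\log(1/\alpha)\to\infty$ with the environment fixed. A policy here means one valid policy for each $\alpha$. Give each direction with $x_a>0$ the *price* $w_a=1/\mathrm{kl}(\mu_a,\theta)$. For $k$ at most the number of positive candidates, define

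$$V_k=\min\Big\{\sum_{a\in F}w_a:\ F\text{ is a union of }k\text{ distinct positive candidates}\Big\}.$$

Repeatedly completing the cheapest next cycle can cost about $k$ times this benchmark. For example, take $k$ disjoint triangles of large price $M$, and $k$ further triangles that share one direction of price $M$ and are otherwise cheap.

**Theorem 6.1** (The exact ratio for continued discovery).

*(i) Every valid policy has $\liminf\mathbb ET_k/L\ge V_k$. A policy given $k$ in advance attains this limit in every environment with at least $k$ positive candidates.*

*(ii) One valid policy satisfies, in every environment and for all $k$ for which $V_k$ is defined,*

$$\lim\mathbb ET_1/L=V_1,\qquad \limsup\mathbb ET_k/L\le\mathrm eV_k.$$

*(iii) For every $c<\mathrm e$, there is an environment, with all oriented triangles as candidates, in which every valid policy has*

$$\liminf\ \max_k\frac{\mathbb ET_k}{LV_k}>c.$$

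Part (i) specializes the multiple-answer benchmark of Degenne & Koolen (2019). Parts (ii) and (iii) determine how closely all these benchmarks can be met together. The lower bound applies even to a valid policy designed for the given environment, so the loss comes from scheduling shared evidence. The proof is in Appendix C.

## 7 DISCUSSION

Before the first report, a priority search needs to pay only for a cheapest refutation of the earlier targets, and the error level affects only confirmation. For continued discovery, overlap makes the best plans for different report counts incompatible by a worst-case factor of $\mathrm e$.

The first-discovery bounds are matched only for bounded cycle length and in the averaged senses of Section 5.3. For long cycles, a gap remains between $h(\ell+\mathcal S)$ and $\ell h(\log(2\ell)+\mathcal S)$. Theorem 6.1 is asymptotic, and its policy solves a combinatorial minimization for which we claim no efficient algorithm. We have not optimized constants or run experiments.

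## A FIRST DISCOVERY UNDER AN ARBITRARY PRIORITY ORDER

### A.1 ONE EPOCH

Every query returns a fresh outcome. We may therefore give each direction its own independent infinite stream for the epoch's search, without changing the law of the run.

When block $b$ starts, its length is determined by the past. Let $\bar Y$ average that many next entries of the stream, whether or not they are all eventually revealed. Call the block *low* if $\bar Y<\mu_a-2^{-b-1}$ and *high* if $\bar Y>\mu_a+2^{-b-1}$. By (3) and Hoeffding's inequality, each event has probability at most $\delta$, conditionally on the history at the block's start.

**Lemma A.1** (Error spent on one record). *On every path, each block has $\delta=m4^b/A$, and the errors of any one record sum to at most $1/(16\ell)$. A fixed eligible met target stays open throughout the epoch with probability at least $15/16$.*

*Proof.* Since $\delta\le1/16$, block $b$ has length at least $4^{b+1}$. Consider a record with $n\ge1$ labels and $q$ started blocks. Its first $q-1$ blocks are complete, so

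$$\sum_{b=1}^q4^b\le4+(n-1)\le4n.$$

Let $M_b$ count all started blocks of index $b$. The search draws at most $\ell B$ labels, hence

$$\sum_bM_b4^b/A\le4\ell B/A=1/(16\ell).$$

A record contains at most one block of each index, and that block has $m\le M_b$. This proves both pathwise claims.

An eligible met target can close only if one of its at most $\ell$ records has a low block. By the tower property and a union bound, this has probability at most the expected sum of their errors, which is at most $1/16$. □

**Lemma A.2** (Rounds spent on covered targets). *Let $d$ cover $D$, with $0<H=H(d)\le B$. The number $W$ of rounds selecting a target in $D$ satisfies*

$$\mathbb EW\le20H\{1+\mathrm{Ent}(d)+\log(A/H)\}.$$

*Proof.* For $a\in S$, call a block *charged* if $U_a\ge\mu_a+d_a$ when it starts. A round selecting $(C,\lambda)\in D$ samples some $a\in C\cap S$ with

$$U_a\ge\theta+\lambda\ge\mu_a+d_a.$$

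Because $U_a$ never increases, this label belongs to a charged block. Thus $W$ is at most the total assigned length of charged blocks.

Let $s_b$ count charged blocks of index $b$, and put $y_b=s_b4^b$. The $i$th of these to start has $m\ge i$. By Lemma A.1, its length is at most $3\cdot4^b\log\{A/(i4^b)\}$. Using $s!\ge(s/\mathrm e)^s$ gives

$$W\le3\sum_{b:y_b>0}y_b\log(\mathrm eA/y_b).$$

Define $v_b=\sum_j2^{-|b-j|}H_j$. Then $0<v_b\le H$ and $\sum_bv_b\le3H$. The inequality $1+\log z\le z$, applied to $z=v_b/y_b$, yields

$$W\le3\sum_by_b\log(A/v_b)+9H. \tag{6}$$

Suppose $a$ has scale $j$. A completed block of index at least $j$ that is not high makes $U_a\le\mu_a+2^{-j}<\mu_a+d_a$. Block $b>j$ can therefore be charged only if blocks $j,\ldots,b-1$ were all high. Successive conditioning bounds this probability by $16^{-(b-j)}$. Consequently, for every $b\ge1$,

$$4^b\,\mathbb P\{\text{block }b\text{ of }a\text{ is charged}\}\le4^j4^{-|b-j|}\le4d_a^{-2}4^{-|b-j|}.$$

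Also $0\le\log(A/v_b)\le\log(A/H_j)+|b-j|$. Substitute these bounds into (6), using $\sum_{i\in\mathbb Z}4^{-|i|}=5/3$ and $\sum_{i\in\mathbb Z}|i|4^{-|i|}=8/9$:

$$\mathbb EW\le20\sum_{j:H_j>0}H_j\log(A/H_j)+(32/3+9)H.$$

The sum equals $H\{\mathrm{Ent}(d)+\log(A/H)\}$, and $32/3+9<20$. □

### A.2 THE MAIN BOUND AND ITS COROLLARIES

*Proof of Theorem 5.1.* Let $Q$ be the bracketed expression in (4), and let $D$ be the set of deficient predecessors of $g$. We show that any epoch with $B\ge K_0Q$ reports a positive candidate with probability at least $3/4$, for a sufficiently large absolute constant $K_0$.

First, $g$ is eligible. Put $v=B\lambda^2\ge1$. Then

$$r=\log_2v+2\log_2(1/\lambda)\le3v\log(\mathrm e/\lambda),$$

so

$$8\log(8\ell r^2/\alpha)\le8\log(72\ell/\alpha)+16\log v+16\log\log(\mathrm e/\lambda)\le v.$$

The last step uses $v\ge K_0\{\log(\ell/\alpha)+\log\log(\mathrm e/\lambda)\}\ge K_0\log2$. The resulting inequality is equivalent to $\lambda\ge4\rho_r$.

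Second, $\mathbb EW/B\le1/8$. This is immediate if the cover is empty. Otherwise put $u=B/H(d)\ge K_0\{\log(2\ell)+\mathrm{Ent}(d)\}$. Since $64\ell^2\le(2\ell)^6$, Lemma A.2 gives

$$\frac{\mathbb EW}{B}\le\frac{20\{1+\mathrm{Ent}(d)+6\log(2\ell)+\log u\}}{u}\le\frac18.$$

The random round is chosen independently of the search. It therefore selects a target in $D$ with probability at most $1/8$.

Except with probability $1/16$, the target $g$ stays open. In that case all $B$ rounds occur and none selects a target after $g$. Outside these two exceptional events, the nominated target $(C',\lambda')$ is eligible and not deficient. Hence $x(C')\ge\lambda'/2\ge2\rho_r$. Such a nominee fails confirmation with conditional probability at most $\ell\exp(-2B\rho_r^2)\le1/16$. The three failure probabilities sum to at most $1/4$.

Let $r_0$ be the first epoch with $2^{r_0}\ge K_0Q$. Since $Q>1$, we have $2^{r_0}\le2K_0Q$. Epochs are independent, and epoch $r$ draws at most $2\ell2^r$ labels. Therefore

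$$\mathbb ET_1\le2\ell\Big(2^{r_0+1}+\sum_{i\ge1}2^{r_0+i}4^{-i}\Big)=6\ell2^{r_0}\le12K_0\ell Q.\qquad\square$$

*Proof of Corollary 5.2.* Choose $g=(C_{i_*},\lambda)$ with $\Delta/2<\lambda\le\Delta$. The values $d_a=|x_a|$ on $S$ cover every target of an earlier candidate. A deficient target $(C_{i_*},\lambda')$ has $\lambda'>2\Delta$. One weakest direction of $C_{i_*}$, with $d_a=\Delta$, covers all such targets.

Gibbs' inequality with weights $1/\{j(j+1)\}$ gives

$$H(d)\,\mathrm{Ent}(d)\le2\sum_jH_j\log(j+1).$$

A direction of scale $j$ has $j+1\le2\log(\mathrm e/d_a)$. Substitution in (4) proves (5). □

*Proof of Corollary 5.3.* Choose a strongest candidate and a margin $\lambda\in(\Delta/2,\Delta]$. Any deficient predecessor $(C',\lambda')$ has $\lambda'\ge\lambda$. Its selected weakest direction satisfies $x_a<\lambda'/2$, so

$$\lambda'-x_a\ge\lambda'/2+\max(-x_a,0)\ge d_a.$$

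Also $d_a\le\Delta/4+\theta<1$, so $d$ is a cover. The constant values $\Delta/4$ on $S$ form another cover, with zero entropy and $H\le32R/\Delta^2$. Apply Theorem 5.1 to each. □

## B INFORMATION BOUNDS FOR FIRST DISCOVERY

We use the standard adaptive change of measure (Kaufmann et al., 2016). Up to a bounded stopping time, the relative entropy between transcript laws under $p$ and $q$ is $\sum_f\mathbb E_pN_f\,\mathrm{kl}(p_f,q_f)$, where $N_f$ counts labels on pair $f$. For any event $E$ determined by that transcript, it is at least

$$\mathrm{kl}\{\mathbb P_p(E),\mathbb P_q(E)\}\ge2\{\mathbb P_p(E)-\mathbb P_q(E)\}^2.$$

We also use

$$\mathrm{kl}(u,v)\le\frac{(u-v)^2}{v(1-v)}\le\kappa(u-v)^2\qquad\text{for }\tfrac14\le v\le\tfrac{1+\theta}2. \tag{7}$$

**Lemma B.1** (Confirmation cost). *If $q$ has no positive candidate and $\mathrm{kl}(p_f,q_f)\le\beta$ for all $f$, then every valid policy has $\mathbb E_pT_1\ge\beta^{-1}\log(1/\alpha)$.*

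*Proof.* Let $\tau\le T_1$ be the time of the first report of any kind. We may assume $\mathbb E_p\tau<\infty$. Change of measure at $\min(\tau,t)$ gives

$$\beta\,\mathbb E_p\tau\ge\mathrm{kl}\{\mathbb P_p(\tau\le t),\mathbb P_q(\tau\le t)\}.$$

As $t\to\infty$, the first probability tends to one and the second stays at most $\alpha$. □

### B.1 THE COVERING COST

*Proof of Theorem 5.4.* The values $x_a$ below refer to $p$. For $g=(C,\lambda)$, let $C_g^-=\{a\in C:x_a<\lambda\}$. This set is nonempty because $C$ is not positive.

*Constructing $\nu$.* Start with loads $z_a=0$ and process $D$ in priority order. At $g=(C,\lambda)$, set

$$y_g=\max\Big\{0,\ \min_{a\in C_g^-}\big[(\lambda-x_a)^{-2}-z_a\big]\Big\},$$

and add $y_g$ to $z_a$ for every $a\in C$. Let $Y=\sum_gy_g>0$ and $\nu(g)=y_g/Y$.

After this step, some $a\in C_g^-$ has $z_a\ge(\lambda-x_a)^{-2}\ge1$. Loads only increase. At every stage, therefore, the values $z_a^{-1/2}$ on $\{a:z_a\ge1\}$ cover all processed targets, at cost at most $\ell Y$.

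Conversely, any cover $d$ of any $D'\subseteq D$ satisfies

$$\sum_{g\in D'}y_g\le H(d). \tag{8}$$

To see this, assign each $g\in D'$ with $y_g>0$ to a direction covering it. Just after the last target $(C,\lambda)$ assigned to $a$ is processed, $z_a\le(\lambda-x_a)^{-2}\le d_a^{-2}$. This load includes all the weights assigned to $a$, which proves (8). We conclude that $Y\le H^*\le\ell Y$.

*Part (i).* Put $\eta=1/(8\kappa\ell)$ and $t=\lfloor\eta Y/4\rfloor$. Let $n_a$ be the expected number of the first $t$ labels, under $p$, drawn on the pair of $a$. Then $\sum_an_a\le2t$.

Call $g$ *exposed* if $n_a(\lambda_g-x_a)^2\ge\eta$ for some $a\in C_g^-$. The values $\sqrt{\eta/n_a}$ on $\{a:n_a\ge\eta\}$ cover the exposed targets. By (8), their total weight is at most $2t/\eta\le Y/2$.

For an unexposed $g$, (7) bounds the relative entropy from $p$ to $p^g$ through time $t$ by $\kappa\ell\eta=1/8$. Every report under $p$ is false, so

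$$\mathbb P_{p^g}(T_1\le t)\le\alpha+1/4\le3/4.$$

Thus $\mathbb E_{p^g}T_1\ge(t+1)/4\ge\eta Y/16$. Unexposed targets have $\nu$-mass at least $1/2$. The average cost is therefore at least $\eta Y/32\ge H^*/(256\kappa\ell^2)$.

For the second term, start from $p^g$ and reset to $\theta$ the mean of each $a\in C$ with $x_a\le0$. Every direction that had mean at most $\theta$ in $p$ again has mean at most $\theta$. The resulting environment has no positive candidate. Lemma B.1 applies with $\beta=\kappa\lambda_g^2$.

*Part (ii).* The target $g$ is met in $p^g$ by construction. Suppose $y_g>0$, and take the cover given by the loads just before processing $g$. Passing to $p^g$ increases means only on $C_g^-$.

If $a\in C_g^-$ covered an earlier target with margin $\lambda'$, then

$$\lambda'-x_a\ge z_a^{-1/2}>\lambda_g-x_a.$$

Margins are dyadic, so $\lambda'\ge2\lambda_g$. The new gap $\lambda'-\lambda_g$ is at least $\lambda_g$. Setting $d_a=\lambda_g$ on $C_g^-$ and retaining the other values gives a cover in $p^g$. Its cost is at most $\ell Y+\ell\lambda_g^{-2}\le\ell H^*+\ell\lambda_g^{-2}$. □

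### B.2 ENTROPY AND CYCLE LENGTH

*Proof of Theorem 5.5.* All indices $j$ range over the support of $\pi$. Lowered means lie in $[1/4,\theta]$, so only the intact cycle is positive.

For the upper bound, cover each other cycle by its lowered direction, with $d_a=2^{-j}$. Let $G_j$ be the contribution of these directions to $H(d)$, so that $\mathbb EG_j=h_j$. Gibbs' inequality gives $H(d)\mathrm{Ent}(d)\le\sum_jG_j\log(h/h_j)$. Averaging (4) proves the claim.

For the lower bound, Lemma B.1 supplies the confirmation term by lowering one direction of the intact cycle to $\theta$. For the remaining terms, assume $\mathbb ET_1<\infty$ and put $t=\lfloor8\mathbb ET_1\rfloor$.

Let $P$ be the joint law of the intact index $I$ and the transcript through time $t$. Define $Q_j$ in the same way, except that a uniformly chosen direction of cycle $I$ is also lowered by $2^{-j}$. No candidate is positive under $Q_j$. Let $Z$ count labels on cycle $I$ through time $t$, and put $u_j=4^{-j}\mathbb E_{Q_j}Z$. Under $\sum_j\pi_jQ_j$, the index $I$ is uniform and independent of the transcript. Hence

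$$\sum_jh_ju_j=N\sum_j\pi_j\mathbb E_{Q_j}Z\le t. \tag{9}$$

*Length.* Set $m_j=\ell4^j/(128\kappa)$. Stop the transcript at time $t$, or earlier at the request for a label that would take the count on cycle $I$ above $m_j$.

Under $P$, regard the position of the extra lowered direction as an unused independent variable. Its expected count in the stopped transcript is at most $m_j/\ell$. Conditioning on all environment choices and using (7) bounds the stopped relative entropy from $P$ to $Q_j$ by $\kappa4^{-j}m_j/\ell=1/128$. Event probabilities thus differ by at most $1/16$.

The stopped transcript determines whether both $Z\le m_j$ and no report occurs by time $t$. This event has $P$-probability at most $1/8$ by Markov's inequality. Validity now gives

$$Q_j(Z\le m_j)\le1/8+1/16+\alpha\le3/4.$$

It follows that $u_j\ge\ell/(512\kappa)$, and (9) gives $t\ge\ell h/(512\kappa)$.

*Entropy.* Let $E_j=\{m_j<Z\le8u_j4^j\}$. The preceding estimate and Markov's inequality give $Q_j(E_j)\ge1/8$. The relative entropy from $Q_j$ to $P$ is at most $\kappa u_j$. Since $\mathrm{kl}(u,v)\ge u\log(1/v)-\log2$,

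$$P(E_j)\ge2^{-8}\mathrm e^{-8\kappa u_j}.$$

On $E_j$ we have $\mathrm e^{-8u_j}\le\mathrm e^{-Z/4^j}\le4^j/Z$ and $4^j<128\kappa Z$. Summing a geometric series shows that $\sum_j\mathrm e^{-8u_j}\mathbf 1_{E_j}\le171\kappa$ on every path. Taking expectation under $P$ yields

$$\sum_j\mathrm e^{-8(\kappa+1)u_j}\le2^8\cdot171\kappa.$$

Because every $u_j\ge1/(512\kappa)$, some $K_\theta$ depending only on $\theta$ satisfies $\sum_j\mathrm e^{-K_\theta u_j}\le1$. Gibbs' inequality and (9) give

$$h\mathcal S\le K_\theta\sum_jh_ju_j\le K_\theta t.$$

Since $t\le8\mathbb ET_1$, averaging the three lower bounds completes the proof. □

## C THE RATIO FOR CONTINUED DISCOVERY

Asymptotic constants in this appendix may depend on the fixed environment.

### C.1 THE POLICY AND ITS COST

Call a direction *supported* once its empirical mean $\widehat\mu$ at some count $m$ satisfies

$$\widehat\mu>\theta,\qquad m\,\mathrm{kl}(\widehat\mu,\theta)\ge\log(4Rm^2/\alpha). \tag{10}$$

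Report each candidate when all its directions are supported. For a direction with mean at most $\theta$, the Chernoff bound gives probability at most $\alpha/(4Rm^2)$ for (10) at count $m$. Summing over counts and the $2R$ directions proves validity under any sampling rule.

First draw $\lceil\sqrt L\rceil$ labels on each pair. Compute estimated prices $\widetilde w_a$ from these averages, using $\infty$ for averages at most $\theta$. Let $\widetilde V_k$ be the least estimated price of a union of $k$ distinct candidates. If $\widetilde V_1=\infty$, sample all pairs in rotation forever.

Otherwise draw $\xi$ uniformly from $[0,1)$ and process the budgets

$$\widetilde V_1,\quad\widetilde V_1\mathrm e^{\xi},\quad\widetilde V_1\mathrm e^{\xi+1},\quad\widetilde V_1\mathrm e^{\xi+2},\ \ldots.$$

At budget $v$, take the largest $k$ with $\widetilde V_k\le v$ and a union attaining that value. Draw

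$$m_a=\lceil(1+L^{-1/8})L\widetilde w_a\rceil$$

new labels on each of its directions. After every $\lceil\sqrt L\rceil$ such labels, also draw one label on every pair.

*Proof of the upper bounds in Theorem 6.1.* Fix $k$ for which $V_k$ is defined. Let $J$ be the least positive integer such that every pair's empirical mean is within $L^{-1/6}$ of its true mean at all counts at least $J$. Hoeffding's inequality gives

$$\mathbb P(J>m)\le2R\sum_{i\ge m}\exp(-2iL^{-1/3}).$$

For $G=\{J\le\lceil\sqrt L\rceil\}$, the quantity $\mathbb E[(J+L)\mathbf 1_{G^c}]$ therefore decays faster than any power of $1/L$.

For large $L$, every positive direction satisfies (10) by a count of order $J+L$. The extra labels on all pairs then give $T_k=O\{\sqrt L(J+L)\}$ on every path. Thus $\mathbb E[T_k\mathbf 1_{G^c}]=o(1)$.

On $G$, positive directions have $\widetilde w_a=\{1+O(L^{-1/6})\}w_a$. All other directions have $\widetilde w_a\ge L^{1/3}/\kappa$, by (7). Hence $\widetilde V_k=(1+o(1))V_k$ uniformly on $G$, and any union of estimated price at most $\mathrm e\widetilde V_k$ contains only positive directions. Each such direction satisfies (10) at count $m_a$, because

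$$m_a\,\mathrm{kl}(\widehat\mu,\theta)\ge(1+L^{-1/8})\{1-O(L^{-1/6})\}L\ge L+\log(4Rm_a^2).$$

At least $k$ positive candidates are therefore reported by the end of the first budget that is at least $\widetilde V_k$. This budget is less than $\mathrm e\widetilde V_k$. The labels used number at most $(1+o(1))L$ times the sum of the budgets processed.

For $k=1$ that sum is $\widetilde V_1$. In general, its expectation over $\xi$ is at most

$$\widetilde V_1+\int_0^{1+\log(\widetilde V_k/\widetilde V_1)}\widetilde V_1\mathrm e^s\,ds=\mathrm e\widetilde V_k.$$

This proves the upper bounds in (ii). If $k$ is given, run the same policy with $\widetilde V_k$ in place of $\widetilde V_1$. Its first budget suffices on $G$, proving the upper bound in (i). □

### C.2 THE LOWER BOUNDS

The following lemma uses the likelihood-ratio argument of Lai & Robbins (1985).

**Lemma C.1** (Evidence on every reported direction). *Fix $p$ and $\eta\in(0,1)$. Under any valid policy, the following event $G_\eta$ has probability tending to one: whenever a positive candidate is reported, each of its directions $a$ has more than $(1-\eta)Lw_a$ labels on its pair.*

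*Proof.* Fix a positive direction $a$, and let $q$ change its mean to $\theta$. Let $E$ be the event that a candidate containing $a$ is reported while that pair has at most $m_0=\lfloor(1-\eta)Lw_a\rfloor$ labels. Validity gives $\mathbb P_q(E)\le\mathrm e^{-L}$.

Let $S_m$ be the log-likelihood ratio of $p$ to $q$ for the pair's first $m$ labels. Under $p$, its increments are i.i.d. and bounded, with mean $1/w_a$. Changing measure at the first such report gives

$$\mathbb P_p(E)\le\mathrm e^{(1-\eta/2)L}\,\mathbb P_q(E)+\mathbb P_p\Big\{\max_{m\le m_0}S_m>(1-\eta/2)L\Big\}.$$

The first term is at most $\mathrm e^{-\eta L/2}$. The second is $O(1/L)$ by Kolmogorov's maximal inequality. Take a union bound over positive directions. □

*Proof of the lower bounds in Theorem 6.1.* Distinct positive directions use distinct pairs because $\theta\ge1/2$. On $G_\eta$ we therefore have $T_k\ge(1-\eta)LV_k$. Letting $L\to\infty$ and then $\eta\to0$ completes (i) and (ii).

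For (iii), we embed online bidding in a preference matrix. Fix an integer $m\ge1$ and $\eta\in(0,1)$. Construct disjoint groups of systems indexed by $i=1,\ldots,m^2$. Group $i$ has a direction $u_i\to v_i$ of price $M\mathrm e^{i/m}$. It also has $2^i$ further systems $z$, with $v_i\to z$ and $z\to u_i$ each of mean $(1+\theta)/2$. All remaining pairs have mean $1/2$.

The positive triangles are exactly the cycles $u_i\to v_i\to z\to u_i$. Choose $M$ large enough that the stated prices are attainable and

$$V_{2^i}\le(1+\eta)M\mathrm e^{i/m}\qquad(1\le i\le m^2).$$

Let $c_\alpha=\max_k\mathbb ET_k/(LV_k)$. We may assume it is finite, so all positive triangles are eventually reported almost surely. Track the largest group index among the positive triangles reported so far. Let its successive values be $i_1<\cdots<i_n=m^2$. Put $s_0=0$, $s_j=i_j/m$, and

$$F(s)=\sum_{j=1}^n\mathrm e^{s_j}\mathbf 1\{s_{j-1}<s\},\qquad0<s\le m.$$

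Fix $s$ and let $i=\lceil ms\rceil$. Groups before $i$ contain fewer than $2^i$ positive triangles in total. By time $T_{2^i}$, a triangle from some group of index at least $i$ has therefore been reported. So has a triangle from every group $i_j$ with $s_{j-1}<s$. On $G_\eta$, their shared directions force $T_{2^i}\ge(1-\eta)LMF(s)$. Consequently,

$$\mathbb E[\mathrm e^{-s}F(s)\mathbf 1_{G_\eta}]\le c_\alpha\frac{1+\eta}{1-\eta}\,\mathrm e^{1/m}. \tag{11}$$

On every path, the inequality $\mathrm e^z\ge\mathrm ez$ gives

$$\int_0^m\mathrm e^{-s}F(s)\,ds+\mathrm e^{-m}F(m)=\sum_{j=1}^n\mathrm e^{s_j-s_{j-1}}\ge\mathrm em.$$

Multiply by $\mathbf 1_{G_\eta}$, take expectations, and apply (11) and Lemma C.1:

$$\liminf_{\alpha\to0}c_\alpha\ge\mathrm e\cdot\frac{m}{m+1}\cdot\frac{1-\eta}{1+\eta}\cdot\mathrm e^{-1/m}.$$

The right side exceeds any given $c<\mathrm e$ when $m$ is large and $\eta$ is small. □
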